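# DISTRIBUTIONALLY ROBUST MULTIPRODUCT PRICING FROM DATA ON COMPACT SUPPORTS: CONVERGENCE WITHOUT THE SLATER CONDITION AND SHARP MEAN–COVARIANCE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributionally robust multiproduct pricing under pure characteristics demand when the moments defining the ambiguity set are estimated. Jiang, Sun and Chen proved convergence of optimal values and prices under a Slater condition. We remove that condition when the support is compact, the moment function is continuous, utilities decrease strictly with price, and some optimal price vector can be moved slightly toward marginal cost. This result concerns a suitably penalized problem and also allows a discretized support. We then determine the worst-case rate for Delage–Ye ambiguity sets. Here we assume a compact convex support, a mean bounded away from its boundary, a Lipschitz model, a price sensitivity that is common to the products and bounded away from zero, and a price set that permits all moves toward cost. With $K$ products, $N$ observations and mean-square contamination $\varepsilon^2\le1$, put $\tau=1/N+\varepsilon^2$. The plug-in value and an explicitly discounted plug-in price have expected error $O(\min\{(K\tau)^{1/3},\tau^{1/4}\})$, uniformly over covariance matrices, including singular ones. When the random vector has dimension at least two, a matching minimax lower bound holds for all $K$, $N$ and $\varepsilon$.

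**Key words.** pure characteristics demand model, distributional robustness, data-driven pricing, Slater condition, minimax rate

**MSC codes.** 90C15, 90C31, 62C20

## 1. Introduction.

In the pure characteristics demand model of Berry and Pakes [2], each consumer buys a product of highest utility, so the profit from a consumer is discontinuous in both prices and preferences. Pang, Su and Lee [15] formulated the associated pricing problem with complementarity constraints. Jiang, Sun and Chen [10] introduced its distributionally robust optimization (DRO) counterpart and analyzed the effect of estimating the ambiguity set from data. We strengthen their convergence theorem.

We begin with the model. A firm sets the prices $p\in\mathcal P$ of products $1,\dots,K$, where $\mathcal P\subset\mathbb R^K_{++}$ is convex and compact. Its marginal costs are $c\in\mathbb R^K_+$. Products $K+1,\dots,m$ belong to rivals, and option $0$ means no purchase. A consumer with preference $\xi$ in a closed set $\Xi\subseteq\mathbb R^s$ has continuous utilities $u_j(p,\xi)$. Here $u_0=0$, the utility $u_j$ depends on $p$ only through $p_j$ for $1\le j\le K$, and it is independent of $p$ for $j>K$.

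Define the margins $r_j(p)=p_j-c_j$ for $1\le j\le K$ and $r_j(p)=0$ otherwise, and let

$$J(p,\xi):=\operatorname*{arg\,max}_{0\le j\le m}u_j(p,\xi),\qquad Q(p,\xi):=\max_{j\in J(p,\xi)}g(r_j(p))-h(p,\xi).\tag{1.1}$$

We take $g$ continuous and strictly increasing, and $h$ jointly continuous. This is the objective of [10, (1.4)–(1.5)], because the consumer's optimal purchase weights are the convex combinations of the options in $J(p,\xi)$.

Given a moment function $\Psi$, measurable in $\xi$, and a finite-dimensional closed convex cone $\mathcal K$, put

$$\mathcal F(\eta):=\{F\in\mathcal M(\Xi):\mathbb E_F[\Psi(\eta,\xi)]\in\mathcal K\},\qquad \vartheta(p,\eta):=\inf_{F\in\mathcal F(\eta)}\mathbb E_F[Q(p,\xi)].$$

The pricing problem is

$$v(\eta):=\max_{p\in\mathcal P}\vartheta(p,\eta).\tag{P}$$

At the true parameter $\eta$ we assume $\mathcal F(\eta)\ne\emptyset$, and we write $\vartheta(p)$, $v^*$ and $\mathcal P^*$ for the objective, value and solution set. The *plug-in problem* replaces $\eta$ by an estimate $\hat\eta_N$.

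Theorem 3.8 of [10] states that plug-in values and solutions converge with probability one (w.p.1) if $\hat\eta_N\to\eta$ w.p.1. It assumes that $Q$ is bounded and that $\Psi$ is locally Lipschitz in $\eta$, with a modulus whose expectation is bounded over the nearby ambiguity sets. It also assumes the Slater condition

$$\mathbb E_{F_0}[\Psi(\eta,\xi)]+\gamma\mathbb B\subseteq\mathcal K\quad\text{for some }F_0\in\mathcal M(\Xi),\ \gamma>0.\tag{1.2}$$

Condition (1.2) excludes moment equalities, and it excludes singular covariance matrices in the ambiguity set of Delage and Ye [6]. When it holds, the error estimate in that proof contains the factor $1/\gamma$, so it gives no guarantee that is uniform over the unknown distribution. The statistical robustness theorem [10, Theorem 3.13] also assumes (1.2).

These results build on the stability theory of moment problems; see Sun and Xu [17] and Liu, Pichler and Xu [11]. Liu, Yuan and Zhang [12] treat discretization with equality constraints in the Wasserstein metric. Xu, Liu and Sun [20] replace the Slater condition in duality theory by semicontinuity of the perturbed inner value. Neither approach applies directly here. The function $Q$ is discontinuous, and the inner problem can have a duality gap at the optimal price (Example 3.3). With known mean and variance, robust pricing of one product is studied in [5, 19].

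A separate literature obtains continuity of optimal revenue by discounting all prices by a common factor. The idea is attributed to Nisan in [1] and is developed in [9, 13]. Hart and Nisan [8] derive from it a sharp square-root bound in the first Wasserstein metric. For one product, Besbes, Ma and Mouchtaki [3] show that an empirical price can fail under Wasserstein perturbations, while a deflated price has optimal square-root regret. We borrow the idea of discounting, but choose discounts that depend on the ordering and spacing of the margins.

Our contributions are the following.

- For general moment sets, we prove convergence of a penalized data-driven problem without a constraint qualification (Theorem 3.1). We require compact $\Xi$, continuous $\Psi(\eta,\cdot)$, utilities strictly decreasing in price, and an optimal price that can be moved toward cost. The support may be discretized at the same time. Without discretization and under the hypotheses of [10], the penalized problem eventually equals the plug-in problem.
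- For Delage–Ye sets, we obtain the rate $\min\{(K\tau)^{1/3},\tau^{1/4}\}$ with no condition on the covariance (Theorem 3.6). This needs a compact convex support, an interior mean, the Lipschitz and price-set conditions of Assumption 2.4, and a common price sensitivity. For product-specific sensitivities bounded above and away from zero, we obtain $\tau^{1/3}$ with a constant depending on $K$.
- For $s\ge2$, we show that this rate is minimax optimal jointly in $K$, $N$ and $\varepsilon$, for both value estimation and pricing (Theorem 4.2).

Section 2 develops the price adjustments. Section 3 contains the data-driven analysis, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm (Frobenius for matrices), $\mathbb B$ for the closed unit ball, and $(x)_+=\max\{x,0\}$. We put $\mathrm d(x,Y)=\inf_{y\in Y}\|x-y\|$ and $\mathrm d(X,Y)=\sup_{x\in X}\mathrm d(x,Y)$. The polar of $\mathcal K$ is $\mathcal K^*$. The set $\mathcal M(\Xi)$ consists of the Borel probability measures on $\Xi$; when a moment appears, only measures for which it exists are considered. The Wasserstein metric of order $q$ is $\mathbb W_q$.

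## 2. Properties.

The function $Q$ is semicontinuous in one direction only. In this section we show that a small change of prices supplies an estimate in the other direction. We first record a joint version of [10, Proposition 2.7].

PROPOSITION 2.1. *Let $Q$ be bounded. If $p_N\to p$ and $F_N\to F$ weakly, then*

$$\limsup_{N\to\infty}\mathbb E_{F_N}[Q(p_N,\xi)]\le\mathbb E_F[Q(p,\xi)].$$

*In particular, $\vartheta$ is upper semicontinuous and $\mathcal P^*\neq\emptyset$.*

*Proof.* By continuity of the utilities, $J(p',\xi')\subseteq J(p,\xi)$ for $(p',\xi')$ near $(p,\xi)$. Hence $Q$ is jointly upper semicontinuous. The inequality follows from Skorokhod's representation theorem and Fatou's lemma. An infimum of upper semicontinuous functions is upper semicontinuous, and $\mathcal P$ is compact. ∎

DEFINITION 2.2. *Let $\operatorname{box}(p,c)$ be the set of vectors whose $j$th coordinate lies between $p_j$ and $c_j$ for every $j$. A price $p\in\mathcal P$ is adjustable if $\mathcal P$ contains all points of $\operatorname{box}(p,c)$ sufficiently near $p$.*

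Interior points of $\mathcal P$ are adjustable. If $\mathcal P$ is a box containing $c$, every feasible price is adjustable.

PROPOSITION 2.3. *Let $\Xi$ be compact, let $u_j$ be strictly decreasing in $p_j$ for $1\le j\le K$, and let $p$ be adjustable. For every $\varepsilon>0$ there are $p'\in\mathcal P$ and $\delta>0$ such that*

$$Q(p',\xi')\ge Q(p,\xi)-\varepsilon\quad\text{for all }\xi,\xi'\in\Xi\text{ with }\|\xi-\xi'\|\le\delta.$$

*Proof.* Write $r_j=r_j(p)$ and $b_j(\xi)=u_j(p',\xi)-u_j(p,\xi)$. We construct $p'\in\operatorname{box}(p,c)$, arbitrarily near $p$, such that

$$r_i<r_j\ \Longrightarrow\ \max_\Xi b_i<\min_\Xi b_j.\tag{2.1}$$

List the products with positive margin in nonincreasing order of margin. Cut the first price slightly. By strict monotonicity and compactness, its utility gain has a positive minimum. Cut each subsequent price by a positive amount so small that its largest utility gain is below the smallest gain of its predecessor. Treat the products with negative margin in the same way, starting with the most negative margin and raising prices. Leave the other prices unchanged. This gives (2.1).

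Let $\beta>0$ be a lower bound for the finitely many gaps in (2.1). Choose $\delta$ so that each $u_j(p',\cdot)$ varies by less than $\beta/2$ over distance $\delta$. Let $j$ attain the maximum defining $Q(p,\xi)$. If $r_i<r_j$, then $u_j(p',\xi)-u_i(p',\xi)\ge\beta$, and so $u_j(p',\xi')>u_i(p',\xi')$.

Every $i\in J(p',\xi')$ therefore satisfies $r_i\ge r_j$, and hence $r_i(p')\ge r_j-\|p'-p\|_\infty$. The claim follows from monotonicity of $g$ and uniform continuity of $g$ and $h$ on compact sets, by taking first $\|p'-p\|_\infty$ and then $\delta$ small. ∎

Quantitative estimates require the following assumption.

*Assumption* 2.4. There are positive constants $M,\ell,L$ such that:

(i) $\operatorname{box}(p,c)\subseteq\mathcal P$ and $\|p-c\|_\infty\le M$ for every $p\in\mathcal P$;

(ii) every $u_j(p,\cdot)$ is $\ell$-Lipschitz, $g$ is $L$-Lipschitz on $[-M,M]$, and $|h(p,\xi)-h(p',\xi')|\le L(\|p-p'\|_\infty+\|\xi-\xi'\|)$.

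We say that the products have a *common price sensitivity* if

$$u_j(p,\xi)=w_j(\xi)-\alpha(\xi)p_j,\qquad \alpha(\xi)\ge a>0,\qquad j=1,\dots,K.\tag{2.2}$$

The sensitivity may vary across consumers. The model in [10, Example 5.3] satisfies Assumption 2.4 and (2.2) on $\Xi=[1,7]^3$. We write $\lambda:=2\ell/a$.

For $q\ge1$ and $t>0$, define a price map $T_{q,t}$ as follows. Sort the distinct numbers among $0,r_1(p),\dots,r_K(p)$ as $x_0<\dots<x_n$, and put

$$\Delta_l:=x_l-x_{l-1},\qquad \delta_l:=\min\{\Delta_l,\ t\Delta_l^{1/q}\}.$$

Define $\phi$ on these numbers by $\phi(0)=0$ and $\phi(x_l)-\phi(x_{l-1})=\delta_l$. Set

$$(T_{q,t}p)_j:=p_j-\phi(r_j(p)).$$

PROPOSITION 2.5. *Let Assumption 2.4 and (2.2) hold. Put*

$$A_q:=(K^{q-1}M)^{1/q},\qquad \Phi_{q,t}(w):=L\left[2tA_q+(\lambda w/t)^q+w\right].$$

*For every $p\in\mathcal P$, we have $T_{q,t}p\in\mathcal P$, $\|T_{q,t}p-p\|_\infty\le tA_q$, and*

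$$Q(T_{q,t}p,\xi')\ge Q(p,\xi)-\Phi_{q,t}(\|\xi-\xi'\|)\quad\text{for all }\xi,\xi'\in\Xi.\tag{2.3}$$

*Proof.* Write $p'=T_{q,t}p$, $r_j=r_j(p)$ and $r'_j=r_j(p')=r_j-\phi(r_j)$. Since $0\le\delta_l\le\Delta_l$, both $\phi(x)$ and $x-\phi(x)$ are nondecreasing and vanish at zero. Thus $p'\in\operatorname{box}(p,c)$. At most $K$ gaps, of total length at most $M$, separate $0$ from $r_j$. Hölder's inequality gives $|\phi(r_j)|\le tA_q$.

Let $j\in J(p,\xi)$ and $i\in J(p',\xi')$. With $b_j$ as in the preceding proof, optimality of these two choices gives

$$b_j(\xi')-b_i(\xi')\le u_i(p,\xi')-u_j(p,\xi')\le2\ell\|\xi-\xi'\|.\tag{2.4}$$

If $r_i\ge r_j$, then $r'_i\ge r'_j$. Suppose $r_i<r_j$. Since $b_j=\alpha\phi(r_j)$ for every option, (2.4) implies $\phi(r_j)-\phi(r_i)\le\lambda\|\xi-\xi'\|$. For each gap, either $\delta_l=\Delta_l$ or $\Delta_l=(\delta_l/t)^q$. Summing over the gaps between $r_i$ and $r_j$, we obtain

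$$r'_j-r'_i=\sum_l(\Delta_l-\delta_l)\le\sum_l(\delta_l/t)^q\le\Big(\sum_l\delta_l/t\Big)^q\le(\lambda\|\xi-\xi'\|/t)^q.$$

In both cases, $r_j-r'_i\le tA_q+(\lambda\|\xi-\xi'\|/t)^q$. Monotonicity of $g$ and the Lipschitz bounds on $g$ and $h$ now give (2.3). ∎

*Remark* 2.6. For $w>0$, the choice $t^{q+1}=(\lambda w)^q/A_q$ gives

$$\Phi_{q,t}(w)=L\left[3(K^{q-1}M\lambda^qw^q)^{1/(q+1)}+w\right].\tag{2.5}$$

Hence (2.5) bounds the difference between the optimal profits under two distributions at $\mathbb W_q$-distance $w$. For $q=1$, the map is the uniform discount, and this is the square-root estimate of [8] up to constants. The case $q=2$ produces the cube-root rate below.

We can also treat product-specific sensitivities, at a higher cost in $K$.

PROPOSITION 2.7. *Let Assumption 2.4 hold, and suppose*

$$u_j(p,\xi)=w_j(\xi)-\alpha_j(\xi)p_j,\qquad 0<a\le\alpha_j(\xi)\le\kappa a,\qquad j=1,\dots,K.\tag{2.6}$$

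*For every $t>0$ there is a map $S_t:\mathcal P\to\mathcal P$ such that, for all $p,\xi,\xi'$,*

$$Q(S_tp,\xi')\ge Q(p,\xi)-L\left[4(2\kappa)^Kt+2M(\lambda\|\xi-\xi'\|/t)^2+\|\xi-\xi'\|\right].$$

*Proof.* Put $\bar t=(2\kappa)^Kt$. List the products with $r_j>\bar t$ in nondecreasing order of margin, and cut the $n$th price by $(2\kappa)^nt$. List those with $r_j<-\bar t$ in nonincreasing order, and raise the $n$th price by $(2\kappa)^nt$. Leave the rest unchanged. The resulting price $S_tp$ lies in $\operatorname{box}(p,c)$, and no coordinate moves by more than $\bar t$.

The utility change of the $n$th product in either list has magnitude between $a(2\kappa)^nt$ and $\kappa a(2\kappa)^nt$. If $r_j-r_i>2\bar t$, at least one of $i,j$ is listed, and these bounds give $b_j-b_i\ge at$.

Take $j\in J(p,\xi)$ and $i\in J(S_tp,\xi')$, so that (2.4) holds. If $\lambda\|\xi-\xi'\|<t$, it follows that $r_j-r_i\le2\bar t$ and $r_j-r_i(S_tp)\le3\bar t$. Otherwise, $r_j-r_i(S_tp)\le2M\le2M(\lambda\|\xi-\xi'\|/t)^2$. Apply the bounds on $g$ and $h$ as before. ∎

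## 3. Data-driven analysis.

We first prove convergence for general moment sets, and then derive finite-sample bounds for mean–covariance sets.

### 3.1. Convergence analysis.

Without (1.2), the plug-in ambiguity set may be empty, so we penalize the moment constraint. Let $\Xi_N\subseteq\Xi$ be nonempty and closed, for example a finite grid or $\Xi$ itself. For $\rho_N>0$, put

$$V_N(F):=\mathrm d(\mathbb E_F[\Psi(\hat\eta_N,\xi)],\mathcal K),\qquad \bar\vartheta_N(p):=\inf_{F\in\mathcal M(\Xi_N)}\{\mathbb E_F[Q(p,\xi)]+\rho_NV_N(F)\}.$$

Let $\bar v_N$ and $\bar{\mathcal P}_N$ be the value and solution set of $\max_{p\in\mathcal P}\bar\vartheta_N(p)$. For bounded $Q$, the maximum is attained by Proposition 2.1.

We have $\mathrm d(y,\mathcal K)=\max\{\langle\Lambda,y\rangle:\Lambda\in\mathcal K^*,\|\Lambda\|\le1\}$. Applying the minimax theorem [16] to the convex set of pairs $(\mathbb E_FQ,\mathbb E_F\Psi)$ and the compact convex set of multipliers gives

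$$\bar\vartheta_N(p)=\max_{\Lambda\in\mathcal K^*,\ \|\Lambda\|\le\rho_N}\ \inf_{\xi\in\Xi_N}\{Q(p,\xi)+\langle\Lambda,\Psi(\hat\eta_N,\xi)\rangle\}.\tag{3.1}$$

For finite $\Xi_N$, the penalized problem is therefore [10, (4.7)] with one additional norm bound. We measure the approximation errors by

$$\beta_N:=\mathrm d(\Xi,\Xi_N),\qquad e_N:=\sup_{\xi,\xi'\in\Xi,\ \|\xi-\xi'\|\le\beta_N}\|\Psi(\hat\eta_N,\xi')-\Psi(\eta,\xi)\|.$$

THEOREM 3.1. *Let $\rho_N\to\infty$.*

*(i) Suppose that $\Xi$ is compact, $\Psi(\eta,\cdot)$ is continuous, $u_j$ is strictly decreasing in $p_j$ for $1\le j\le K$, and some $p^*\in\mathcal P^*$ is adjustable. If $\beta_N\to0$ and $\rho_Ne_N\to0$ w.p.1, then*

$$\bar v_N\to v^*\quad\text{and}\quad\mathrm d(\bar{\mathcal P}_N,\mathcal P^*)\to0\quad\text{w.p.1}.$$

*If $\Xi_N=\Xi$, then also $\inf_{p\in\bar{\mathcal P}_N}\vartheta(p)\to v^*$ w.p.1.*

*(ii) Suppose instead that the hypotheses of [10, Theorem 3.8] hold and $\Xi_N=\Xi$. Then w.p.1, $\bar\vartheta_N=\vartheta(\cdot,\hat\eta_N)$ for all large $N$.*

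*Proof.* Fix a sample path on which the assumed limits hold.

(i) The function $Q$ is bounded by compactness. Let $F\in\mathcal F(\eta)$, and let $F_N$ be its image under a Borel nearest-point map onto $\Xi_N$. Points move by at most $\beta_N$, so $F_N\to F$ weakly and $V_N(F_N)\le e_N$. Apply Proposition 2.1 and take the infimum over $F$. Along any subsequence,

$$p_N\to p\quad\Longrightarrow\quad\limsup\bar\vartheta_N(p_N)\le\vartheta(p).\tag{3.2}$$

For the lower bound, fix $\varepsilon>0$ and apply Proposition 2.3 at $p^*$ to obtain $p'$ and $\delta$. Now let $F_N$ attain the infimum defining $\bar\vartheta_N(p')$ to within $1/N$. By (3.2) and boundedness of $Q$, the sequence $\rho_NV_N(F_N)$ is bounded. Hence

$$\mathrm d(\mathbb E_{F_N}[\Psi(\eta,\xi)],\mathcal K)\le V_N(F_N)+e_N\to0.$$

Pass to a subsequence that realizes $\liminf\bar\vartheta_N(p')$ and along which $F_N$ converges weakly to some $F$. Continuity of $\Psi(\eta,\cdot)$ gives $F\in\mathcal F(\eta)$. By Skorokhod's theorem, there are $\xi_N\sim F_N$ and $\xi\sim F$ with $\xi_N\to\xi$ almost surely. Almost surely, therefore, $Q(p',\xi_N)\ge Q(p^*,\xi)-\varepsilon$ for large $N$. Since the penalty is nonnegative, Fatou's lemma yields

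$$\liminf\bar v_N\ge\liminf\bar\vartheta_N(p')\ge\mathbb E_F[Q(p^*,\xi)]-\varepsilon\ge v^*-\varepsilon.$$

Thus $\liminf\bar v_N\ge v^*$.

If $p_N\in\bar{\mathcal P}_N$ converges to $p$ along a subsequence, then along it

$$v^*\le\liminf\bar v_N\le\limsup\bar v_N\le\vartheta(p)\le v^*.$$

Compactness of $\mathcal P$ now gives both convergence assertions. When $\Xi_N=\Xi$, we have $\bar\vartheta_N\le\vartheta+\rho_Ne_N$, which gives the last assertion.

(ii) This is the usual exact penalty argument. Put $y_0=\mathbb E_{F_0}[\Psi(\hat\eta_N,\xi)]$. The Lipschitz hypothesis and (1.2) give $y_0+(\gamma/2)\mathbb B\subseteq\mathcal K$ for large $N$. For any $F$, write $\mathbb E_F[\Psi(\hat\eta_N,\xi)]=y+Vz$, where $y\in\mathcal K$, $V=V_N(F)$ and $\|z\|\le1$.

With $t=2V/(2V+\gamma)$, the mixture $(1-t)F+tF_0$ has moment $(1-t)y+t(y_0+\gamma z/2)\in\mathcal K$. Its objective exceeds that of $F$ by at most $4V\sup|Q|/\gamma$. Thus $\bar\vartheta_N\ge\vartheta(\cdot,\hat\eta_N)$ once $\rho_N\ge4\sup|Q|/\gamma$. The reverse inequality holds because feasible measures incur no penalty. ∎

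For example, suppose that $\Psi$ is locally Lipschitz in both arguments and $\hat\eta_N$ consists of sample moments of independent identically distributed (iid) data on the compact set $\Xi$. If $\beta_N\to0$, the law of the iterated logarithm shows that $\rho_N=(N^{-1/2}+\beta_N)^{-1/2}$ is admissible in part (i).

Taking $\hat\eta_N=\eta$ and $\Xi_N=\Xi$ in (3.1) gives a duality theorem without a constraint qualification.

COROLLARY 3.2. *Under the assumptions on the model in Theorem 3.1(i),*

$$v^*=\sup_{p\in\mathcal P,\ \Lambda\in\mathcal K^*}\ \inf_{\xi\in\Xi}\{Q(p,\xi)+\langle\Lambda,\Psi(\eta,\xi)\rangle\}.$$

The maximization over prices is essential to both results.

*Example* 3.3. Take $K=1$, $m=2$, $\Xi=[0,4]$, $\mathcal P=[1,3]$, $c=1$, $u_1=\xi-p$, $u_2=-1$, $g(x)=x$ and $h=0$. Let $\Psi(\eta,\xi)=(\xi-2)^2-\eta$, $\mathcal K=\mathbb R_-$ and $\eta=0$. Only the point mass at $2$ is feasible, so $p^*=2$ and $v^*=1$. The plug-in set is empty whenever $\hat\eta_N<0$.

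Even with $\hat\eta_N=0$ and $\Xi_N=\Xi$, point masses just below $2$ show that $\bar\vartheta_N(p)=0$ for all $p\ge2$ and all $\rho_N$. The inner problem thus has duality gap $1$ at $p^*$, although Theorem 3.1(i) applies. If $\mathcal P$ is changed to $[2,3]$, then $v^*=1$ and $\bar v_N=0$. Hence adjustability cannot simply be omitted.

### 3.2. Convergence rates and statistical robustness.

In this subsection, $\Xi$ is compact and convex with diameter $D$. Fix $\gamma_1\ge0$ and $\gamma_2\ge1$. For $\eta=(\mu,\Sigma)$ with $\mu\in\Xi$ and $\Sigma\succeq0$, consider

$$\mathcal F(\eta)=\left\{F\in\mathcal M(\Xi):\ \begin{array}{l}(\mathbb E_F\xi-\mu)(\mathbb E_F\xi-\mu)^\top\preceq\gamma_1\Sigma,\\[2pt] \mathbb E_F[(\xi-\mu)(\xi-\mu)^\top]\preceq\gamma_2\Sigma\end{array}\right\}.\tag{3.3}$$

This is the set of Delage and Ye [6] used in [10, Example 3.1], written so that $\Sigma$ may be singular. It contains the point mass at $\mu$. No penalty will be needed.

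The Gelbrich distance is given by

$$G(\eta,\eta')^2:=\|\mu-\mu'\|^2+\min\{\|B-B'\|^2:\ BB^\top=\Sigma,\ B'B'^\top=\Sigma'\},$$

where $B,B'$ are $s\times s$ matrices. It is a metric [4]. If $\eta,\eta'$ are the mean–covariance pairs of $F,F'$, then $G(\eta,\eta')\le\mathbb W_2(F,F')$ [7].

The next proof starts from the standard affine coupling (see, e.g., [14]) and corrects it to respect the support.

LEMMA 3.4. *Suppose $\mu+R\mathbb B\subseteq\Xi$ for some $R>0$, $\mu'\in\Xi$ and $\Sigma,\Sigma'\succeq0$. Put $\Gamma:=\sqrt{1+\gamma_2}\,(1+2D/R)^2$. Every member of either of the sets $\mathcal F(\eta),\mathcal F(\eta')$ is within $\mathbb W_2$-distance $\Gamma G(\eta,\eta')$ of a member of the other.*

*Proof.* If $\|\mu-\mu'\|>R/2$, then $\Gamma G(\eta,\eta')\ge D$ and the claim is immediate. Otherwise, $\Xi$ contains balls of radius $R_0=R/2$ about both means. By symmetry, it suffices to start from $\xi\sim F\in\mathcal F(\eta)$. Put $w=\sqrt{1+\gamma_2}\,G(\eta,\eta')$, which we may assume positive.

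Let $B,B'$ attain the minimum defining $G$. By (3.3), $\xi-\mu$ lies in the range of $B$ almost surely. Let $\zeta=B^+(\xi-\mu)$, where $B^+$ is the pseudoinverse. Then $\xi=\mu+B\zeta$, $\mathbb E\zeta\zeta^\top\preceq\gamma_2I$ and $(\mathbb E\zeta)(\mathbb E\zeta)^\top\preceq\gamma_1I$. With $Z=B'\zeta$, the vector $\mu'+Z$ satisfies both moment constraints for $\eta'$, and

$$\|\mu'+Z-\xi\|_{L^2}\le\|\mu-\mu'\|+\sqrt{\gamma_2}\,\|B-B'\|\le w.$$

To restore the support, put

$$\Delta=\mathrm d(\mu'+Z,\Xi),\qquad \chi=\frac{\Delta}{R_0+\Delta},\qquad Z_1=(1-\chi)Z.$$

Then $\|\Delta\|_{L^2}\le w$. Write $\mu'+Z=y+\Delta z$ with $y\in\Xi$ and $\|z\|\le1$. By convexity,

$$\mu'+Z_1=(1-\chi)y+\chi(\mu'+R_0z)\in\Xi.$$

Also, $\|\chi Z\|\le\chi(D+\Delta)\le\Delta D/R_0$, because $R_0\le D$.

To restore the mean constraint, put

$$b=\mathbb E[\chi Z],\qquad \omega=\frac{wD}{R_0^2},\qquad Z_2=\frac{Z_1+b}{1+\omega}.$$

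We have $\|b\|\le wD/R_0=\omega R_0$. Thus $\mu'+Z_2$ is a convex combination of $\mu'+Z_1$ and $\mu'+b/\omega$, both in $\Xi$. Moreover, $\mathbb EZ_2=\mathbb EZ/(1+\omega)$. For each $x\in\mathbb R^s$,

$$|x^\top b|\le\|\chi\|_{L^2}\|x^\top Z\|_{L^2}\le\omega\|x^\top Z\|_{L^2},$$

so $\|x^\top Z_2\|_{L^2}\le\|x^\top Z\|_{L^2}$. The law of $\mu'+Z_2$ therefore belongs to $\mathcal F(\eta')$.

Finally, $\|Z_2-Z_1\|\le\omega D+\|b\|$. Adding the three displacements gives $\|\mu'+Z_2-\xi\|_{L^2}\le w(1+D/R_0)^2$. ∎

We now specify the data. Let $\xi^1,\dots,\xi^N$ be iid on $\Xi$ with mean–covariance pair $\eta$. The firm observes points $\tilde\xi^1,\dots,\tilde\xi^N\in\Xi$, which may depend on the entire sample, subject to

$$\mathbb E\Big[\frac1N\sum_{i=1}^N\|\tilde\xi^i-\xi^i\|^2\Big]\le\varepsilon^2,\qquad 0\le\varepsilon\le1.\tag{3.4}$$

This covers clean data, sampling from a law within $\mathbb W_2$-distance $\varepsilon$, and arbitrary replacement of at most a fraction $\varepsilon^2/D^2$ of the points. Let $\tilde\eta_N$ be the mean–covariance pair of the observed empirical distribution.

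LEMMA 3.5. *Under (3.4), $\mathbb E[G(\tilde\eta_N,\eta)^2]\le10sD^2/N+2\varepsilon^2$.*

*Proof.* Put $X_i=\xi^i-\mu$, $\bar X=N^{-1}\sum_iX_i$ and $S=N^{-1}\sum_iX_iX_i^\top$. The clean empirical pair is $\hat\eta_N=(\mu+\bar X,\hat\Sigma)$, where $\hat\Sigma=S-\bar X\bar X^\top$. All $X_i$ lie in the range of $\Sigma$ almost surely. Restricting to that subspace, we may assume $\Sigma\succ0$ when estimating $G(\hat\eta_N,\eta)$; if $\Sigma=0$, this distance is zero.

Let $U=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$, and use the factors $\Sigma^{1/2}$ and $\Sigma^{1/2}U^{1/2}$. Since $(I-U^{1/2})^2\preceq(I-U)^2$,

$$\|\Sigma^{1/2}(I-U^{1/2})\|\le\|\Sigma^{1/2}(I-U)\|\le\|(\Sigma-S)\Sigma^{-1/2}\|+\|\bar X\|\,\|\Sigma^{-1/2}\bar X\|.$$

By independence, the first term on the right has second moment at most $N^{-1}\mathbb E[\|X_1\|^2\|\Sigma^{-1/2}X_1\|^2]\le sD^2/N$. The second has second moment at most $D^2\mathbb E\|\Sigma^{-1/2}\bar X\|^2\le sD^2/N$. Together with $\mathbb E\|\bar X\|^2\le D^2/N$, this gives $\mathbb E[G(\hat\eta_N,\eta)^2]\le5sD^2/N$.

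Gelbrich's inequality for the two empirical distributions gives $\mathbb E[G(\tilde\eta_N,\hat\eta_N)^2]\le\varepsilon^2$. The triangle inequality completes the proof. ∎

Define

$$\tau:=\frac1N+\varepsilon^2,\qquad \mathcal R(K,\tau):=\min\{(K\tau)^{1/3},\tau^{1/4}\}.$$

THEOREM 3.6. *Let $\Xi$ be compact and convex, let the ambiguity sets be (3.3), and suppose $\mu+R\mathbb B\subseteq\Xi$ with $R>0$. Let Assumption 2.4 hold.*

*(i) Assume (2.2). For any $\eta'=(\mu',\Sigma')$ with $\mu'\in\Xi$ and $\Sigma'\succeq0$, and with $w=\Gamma G(\eta,\eta')$,*

$$|v(\eta')-v^*|\le L\left[3\min\{(KM\lambda^2w^2)^{1/3},(M\lambda w)^{1/2}\}+w\right].$$

*Along any sequence of such parameters converging to $\eta$, the plug-in values converge to $v^*$ and the deviation of the plug-in solution sets from $\mathcal P^*$ tends to zero.*

*(ii) Assume (2.2) and (3.4). Let $\tilde p_N$ be a measurable maximizer of $\vartheta(\cdot,\tilde\eta_N)$. Set $p_N=T_{q,t}\tilde p_N$, where*

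$$(q,t)=\begin{cases}(2,\ K^{-1/6}\tau^{1/3}),&K\le\tau^{-1/4},\\ (1,\ \tau^{1/4}),&K>\tau^{-1/4}.\end{cases}$$

*Then, for all $N\ge1$,*

$$\mathbb E|v(\tilde\eta_N)-v^*|+\mathbb E[v^*-\vartheta(p_N)]\le C\,\mathcal R(K,\tau).\tag{3.5}$$

*The constant $C$ depends only on $L,M,\lambda,D,R,s$ and $\gamma_2$. In particular, it is independent of $K,m,\Sigma$ and $\gamma_1$.*

*(iii) Assume (2.6) and (3.4), and set $p_N=S_{\tau^{1/3}}\tilde p_N$. Then the left side of (3.5) is at most $C'\tau^{1/3}$, where $C'$ may also depend on $K$ and $\kappa$.*

*Proof.* Fix $q\in\{1,2\}$ and $t>0$, and put $w=\Gamma G(\eta,\eta')$. Couple any member of $\mathcal F(\eta')$ with a member of $\mathcal F(\eta)$ by Lemma 3.4, and integrate (2.3). Taking the infimum over $\mathcal F(\eta')$ gives

$$\vartheta(T_{q,t}p,\eta')\ge\vartheta(p,\eta)-\Phi_{q,t}(w)\quad\text{for all }p\in\mathcal P.$$

The same holds with $\eta$ and $\eta'$ interchanged. Consequently, for every maximizer $p'$ of $\vartheta(\cdot,\eta')$,

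$$|v(\eta')-v^*|\le\Phi_{q,t}(w),\qquad v^*-\vartheta(T_{q,t}p')\le2\Phi_{q,t}(w).\tag{3.6}$$

(i) The estimate follows from (2.5) and (3.6). If $\eta'\to\eta$, then $w\to0$ by continuity of the matrix square root. Choose $q=1$ and $t\downarrow0$ with $w/t\to0$. Then $\vartheta(T_{1,t}p')\to v^*$ and $\|T_{1,t}p'-p'\|_\infty\le tM\to0$. By upper semicontinuity of $\vartheta$, every cluster point of the maximizers lies in $\mathcal P^*$. Compactness of $\mathcal P$ gives the assertion.

(ii) Apply (3.6) with $\eta'=\tilde\eta_N$. By Lemma 3.5, $\mathbb Ew^2\le C_0\tau$, where $C_0=\Gamma^2\max\{10sD^2,2\}$. The two choices of $(q,t)$ give, respectively,

$$\mathbb E\Phi_{2,t}(w)\le L\left[(2\sqrt M+\lambda^2C_0)(K\tau)^{1/3}+\sqrt{C_0\tau}\right],$$

$$\mathbb E\Phi_{1,t}(w)\le L\left[(2M+\lambda\sqrt{C_0})\tau^{1/4}+\sqrt{C_0\tau}\right].$$

The condition $K\le\tau^{-1/4}$ is equivalent to $(K\tau)^{1/3}\le\tau^{1/4}$. Since $\tau\le2$, we also have $\sqrt\tau\le2\mathcal R(K,\tau)$. This proves (3.5).

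(iii) By Proposition 2.7, the derivation of (3.6) applies with $S_t$ in place of $T_{q,t}$ and with $L[4(2\kappa)^Kt+2M(\lambda w/t)^2+w]$ in place of $\Phi_{q,t}(w)$. Take $t=\tau^{1/3}$ and use $\mathbb Ew^2\le C_0\tau$. ∎

As in the setting of [3], the final price adjustment cannot be omitted.

*Example* 3.7. Use the market of Example 3.3 with $\mathcal P=[1,3]$ and the ambiguity set (3.3). For $N\ge2$, let $\xi=2$ with probability $1-1/N$, and let $\xi$ equal each of $1$ and $3$ with probability $1/(2N)$. With probability at least $1/4$, all $N$ clean observations equal $2$, and the plug-in price is $2$.

For small $\delta>0$, the true ambiguity set contains the law with mass $\delta$ at $3$ and the remaining mass at $2-\delta/(1-\delta)$. Hence $\vartheta(2)=0$. On the other hand, $v^*\to1$ as $N\to\infty$ by Theorem 3.6(i). The worst-case expected regret of the unadjusted plug-in price therefore does not tend to zero.

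## 4. Lower bounds.

We now show that (3.5) has the correct order. The construction is a ladder of products. Protecting each sale against a small preference shock requires discounts that accumulate along the ladder.

Let $s\ge2$, $\Xi=[-1,1]^s$, $g(x)=x$, $h=0$ and $c=(1,\dots,1)$. Fix an integer $1\le k\le K$, and put $\theta=1-2\xi_1^2$. For $1\le j\le k$, let $p_j\in[1,1+j/k]$, write $d_j=1+j/k-p_j$, and define

$$u_j(p,\xi)=d_j-4\Big(\frac{j-1}{k}-\theta\Big)_+-\min\Big\{|\xi_2|,\Big(\frac{j+1}{k}-\theta\Big)_+\Big\}.\tag{4.1}$$

The margin of product $j$ is $j/k-d_j$. Put $d_0=0$ and $\bar d=\max_{0\le j\le k}d_j\le1$.

For $k<j\le K$, take $p_j\in[1,2]$ and $u_j=-p_j$. Give rival products utility $-1$. None of these additional products is ever bought. Let $\mathcal P$ be the product of the price intervals. Assumption 2.4 and (2.2) hold with $M=L=a=1$ and $\ell=20$.

For $0<\sigma\le1$, let $P_\sigma$ have independent symmetric coordinates as follows:

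- $|\xi_1|=1/(2\sqrt{\gamma_2})$;
- $|\xi_2|=1$ with probability $\sigma/\gamma_2$, and $\xi_2=0$ otherwise;
- $|\xi_i|=1$ for $i>2$.

Its mean is zero, and its covariance satisfies $\gamma_2\Sigma=\operatorname{diag}(1/4,\sigma,\gamma_2,\dots,\gamma_2)$. Denote the corresponding ambiguity set (3.3), objective and optimal value by $\mathcal F_\sigma$, $\vartheta_\sigma$ and $v_\sigma$.

LEMMA 4.1. *Let $0<\sigma\le(8k)^{-4}$ and $\Theta=(k\sigma)^{1/3}$. Then:*

*(i) $v_\sigma\ge\frac12-2\Theta$;*

*(ii) $\vartheta_\sigma(p)\le\frac12-\bar d/8$ for every $p\in\mathcal P$;*

*(iii) $\vartheta_\sigma(p)\le\frac12-4\Theta$ whenever $\bar d<\Theta/4$.*

*Proof.* Note that $k\Theta\le1/16$.

(i) Choose $d_j=j\delta$ with $\delta=\Theta/k$. If $\theta\in[0,1]$, take $j\in\{1,\dots,k\}$ with $(j-1)/k\le\theta\le j/k$. Then $u_j\ge j\delta-|\xi_2|$, while $u_i\le i\delta$ for $0\le i\le k$. A chosen option $i$ thus satisfies $j-i\le|\xi_2|/\delta$. Since $j-i$ is an integer, also $j-i\le\xi_2^2/\delta^2$. Therefore

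$$Q(p,\xi)\ge\theta-\frac{\xi_2^2}{k\delta^2}-k\delta.$$

This also holds for $\theta<0$, since $Q\ge0$. Every $F\in\mathcal F_\sigma$ has $\mathbb E_F\theta\ge1/2$ and $\mathbb E_F\xi_2^2\le\sigma$. As $k\delta=\sigma/(k\delta^2)=\Theta$, assertion (i) follows.

(ii) and (iii). Fix $p$. We use three consumer types, all with $\xi_i=0$ for $i>2$.

The *high type* has $\theta=1$ and $\xi_2=0$. Its utilities are $u_i=d_i$ for $0\le i\le k$, so $Q\le1-\bar d$.

The *low type* has $\theta=-\beta$ and $\xi_2=0$, where $\bar d/4<\beta\le1$. All product utilities are negative, so $Q=0$.

The *middle type* is used only when $\bar d<\Theta/4$. Put $\delta=\Theta/(2k)$ and $\bar d_i=\max\{d_l:0\le l\le\min(i,k)\}$. Since

$$\sum_{j=1}^k(\bar d_{j+1}-\bar d_{j-1})\le2\bar d<k\delta,$$

some $j\in\{1,\dots,k\}$ satisfies $\bar d_{j+1}-\bar d_{j-1}<\delta$. Give the middle type $\theta=j/k$ and $|\xi_2|=\delta$. For options $0\le i\le k$, (4.1) yields

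$$u_i=d_i\quad(i\le j-1),\qquad u_i=d_i-\delta<\bar d_{j-1}\quad(i=j,j+1),\qquad u_i\le\bar d-4/k<0\quad(i\ge j+2).$$

This type chooses an option $i\le j-1$, so $Q\le(j-1)/k$.

Give the middle type mass $\pi\in[0,1/4]$. For (ii), take $\pi=0$ and any $j$. For (iii), take $\pi=\sigma/\delta^2=4k\Theta$. Give the low and high types the masses

$$\pi_-=\frac{1/2-\pi(1-j/k)}{1+\beta}\in[0,1/2],\qquad \pi_+=1-\pi-\pi_-\ge1/4.$$

Attach independent symmetric signs to $\xi_1$ and $\xi_2$. The resulting law $F$ has mean zero and a diagonal second-moment matrix. Furthermore,

$$\mathbb E_F\theta=\pi_++\pi j/k-\beta\pi_-=1/2,$$

so $\mathbb E_F\xi_1^2=1/4$. Also $\mathbb E_F\xi_2^2\le\sigma$. Hence $F\in\mathcal F_\sigma$, and

$$\vartheta_\sigma(p)\le\pi_+(1-\bar d)+\pi\frac{j-1}{k}=\frac12+\beta\pi_--\pi_+\bar d-\frac\pi k\le\frac12+\frac\beta2-\frac{\bar d}4-\frac\pi k.$$

Letting $\beta\downarrow\bar d/4$ proves both assertions. ∎

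We combine this lemma with Le Cam's two-point method [18, Chapter 2].

THEOREM 4.2. *Let $s\ge2$, $m>K\ge1$, $N\ge1$, $\varepsilon\in[0,1]$, $\gamma_1\ge0$ and $\gamma_2\ge1$, and use the ambiguity sets (3.3). There is a market on $\Xi=[-1,1]^s$ satisfying Assumption 2.4 and (2.2), with $M=L=a=1$ and $\ell=20$, and there are two observation schemes satisfying (3.4), with the following properties.*

*(i) Both underlying distributions have mean zero and positive definite covariance.*

*(ii) Every estimator $\hat v$ satisfies $\mathbb E|\hat v-v^*|\ge2^{-13}\mathcal R(K,\tau)$ under at least one of the schemes.*

*(iii) Every pricing rule $\hat p\in\mathcal P$ satisfies $\mathbb E[v^*-\vartheta(\hat p)]\ge2^{-13}\mathcal R(K,\tau)$ under at least one of the schemes.*

*The estimator and the pricing rule may use all the observations and may be randomized.*

*Proof.* Use the market above with

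$$\sigma_1=2^{-13}\tau,\qquad \sigma_0=2^{-21}\sigma_1,\qquad k=\min\{K,\lfloor\sigma_1^{-1/4}/8\rfloor\}.$$

Since $\tau\le2$, we have $k\ge1$, and Lemma 4.1 applies to both $\sigma_0$ and $\sigma_1$. Put $\Theta=(k\sigma_1)^{1/3}$. From $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

$$\Theta^3\ge\min\{K\sigma_1,\sigma_1^{3/4}/16\}\ge2^{-15}\mathcal R(K,\tau)^3.\tag{4.2}$$

Lemma 4.1 gives

$$v_{\sigma_0}\ge\frac12-\frac\Theta{64},\qquad \frac12-2\Theta\le v_{\sigma_1}\le\frac12-\frac\Theta{32}.$$

Thus, for any real number, its errors as an estimate of the two optimal values sum to at least $\Theta/64$.

The two regrets of any price also sum to at least $\Theta/64$. Indeed, if $\bar d\ge\Theta/4$, Lemma 4.1(ii) gives regret at least $\Theta/64$ under $\sigma_0$. If $\bar d<\Theta/4$, Lemma 4.1(iii) gives regret at least $2\Theta$ under $\sigma_1$.

Take $P_{\sigma_0}$ and $P_{\sigma_1}$ as the underlying distributions. If $\varepsilon^2\le1/N$, use no contamination. The two samples can then be coupled to agree except with probability at most $N\sigma_1\le2^{-12}$. If $\varepsilon^2>1/N$, replace the second coordinate of every observation by zero. The mean-square change is at most $\sigma_1\le\varepsilon^2$, and the two observed samples have the same law.

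In either case, the observations can be coupled to agree with probability at least $1/2$. Use the same randomization under both schemes. For either task, the two expected losses sum to at least $\Theta/128$, so one of them is at least $\Theta/256$. Now apply (4.2). ∎

*Remark* 4.3. The market depends on $N$ and $\varepsilon$ only through $k$, and $k=K$ for all sufficiently small $\tau$. If $\gamma_1>0$, both instances satisfy (1.2) in the representation of [10, Example 3.1], with $F_0$ the point mass at zero. Thus the Slater condition alone does not improve the worst-case rate. For a fixed instance satisfying it, the argument of [10] gives the faster order $N^{-1/2}$ from clean data. Theorem 4.2 shows that this order cannot hold uniformly.

## 5. Conclusions.

On a compact support with a continuous moment function, the Slater condition is not needed for convergence of the penalized pricing problem, provided that utilities decrease strictly with price and some optimal price is adjustable. For Delage–Ye sets, under the assumptions of Theorem 3.6(ii) and for fixed $s\ge2$, the worst-case error has order $\min\{(K\tau)^{1/3},\tau^{1/4}\}$. With clean data, this is $(K/N)^{1/3}$ for up to $N^{1/4}$ products and $N^{-1/4}$ beyond that number.

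We have not determined the best dependence on $s$, or on $K$ when price sensitivities differ across products. Our results without the Slater condition do not cover unbounded supports.

## REFERENCES

[1] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour, *Reducing mechanism design to algorithm design via machine learning*, J. Comput. System Sci., 74 (2008), pp. 1245–1270.

[2] S. Berry and A. Pakes, *The pure characteristics demand model*, Internat. Econom. Rev., 48 (2007), pp. 1193–1225.

[3] O. Besbes, W. Ma, and O. Mouchtaki, *Beyond IID: Data-driven decision making in heterogeneous environments*, arXiv:2206.09642, 2022.

[4] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math., 37 (2019), pp. 165–191.

[5] H. Chen, M. Hu, and G. Perakis, *Distribution-free pricing*, Manuf. Serv. Oper. Manag., 24 (2022), pp. 1939–1958.

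[6] E. Delage and Y. Ye, *Distributionally robust optimization under moment uncertainty with application to data-driven problems*, Oper. Res., 58 (2010), pp. 595–612.

[7] M. Gelbrich, *On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces*, Math. Nachr., 147 (1990), pp. 185–203.

[8] S. Hart and N. Nisan, *The root of revenue continuity*, arXiv:2507.15735, 2025.

[9] S. Hart and P. J. Reny, *The better half of selling separately*, arXiv:1712.08973, 2017.

[10] J. Jiang, H. Sun, and X. Chen, *Data-driven distributionally robust multiproduct pricing problems under pure characteristics demand models*, SIAM J. Optim., 34 (2024), pp. 2917–2942.

[11] Y. Liu, A. Pichler, and H. Xu, *Discrete approximation and quantification in distributionally robust optimization*, Math. Oper. Res., 44 (2019), pp. 19–37.

[12] Y. Liu, X. Yuan, and J. Zhang, *Discrete approximation scheme in distributionally robust optimization*, Numer. Math. Theory Methods Appl., 14 (2021), pp. 285–320.

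[13] K. Madarász and A. Prat, *Sellers with misspecified models*, Rev. Econ. Stud., 84 (2017), pp. 790–815.

[14] V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn, *Mean-covariance robust risk measurement*, arXiv:2112.09959, 2021.

[15] J.-S. Pang, C.-L. Su, and Y.-C. Lee, *A constructive approach to estimating pure characteristics demand models with pricing*, Oper. Res., 63 (2015), pp. 639–659.

[16] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[17] H. Sun and H. Xu, *Convergence analysis for distributionally robust optimization and equilibrium problems*, Math. Oper. Res., 41 (2016), pp. 377–401.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[19] T. S. G. van Eck, P. Kleer, and J. S. H. van Leeuwaarden, *Mean-variance finite-menu pricing*, arXiv:2611.36348, 2026.

[20] H. Xu, Y. Liu, and H. Sun, *Distributionally robust optimization with matrix moment constraints: Lagrange duality and cutting plane methods*, Math. Program., 169 (2018), pp. 489–529.
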